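\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\algname}[1]{{\sf #1}}
\newcommand{\inp}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Sign}{Sign}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Byzantine-Robust Regression under Strategyproofness:\\ The Breakdown Point Is $\Theta(1/d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with $d$ parameters when each label is reported by an agent. Regular agents are strategic and want an accurate prediction at their own point, while Byzantine agents report arbitrary values. If incentives are ignored, a Byzantine fraction approaching $1/2$ can be tolerated on every design in general position. We show that for strategyproof mechanisms the optimal worst-case fraction is $\Theta(1/d)$. A group-strategyproof rule that normalizes the gradient of each agent, \algname{Byz-NLAD}, tolerates every fraction below $1/(2d)$. Conversely, in polynomial regression no strategyproof mechanism, even a randomized one, tolerates a fraction $1/(d+1)$. A second group-strategyproof rule, \algname{Byz-BAL}, matches this limit to within one agent. In particular, the optimal breakdown point for fitting a line is exactly $1/3$. Finally, suppose that a fraction $\delta\ge 2/(d+1)$ of the agents is corrupted before a strategyproof rule is drawn at random. We show that for sufficiently many agents the optimal worst-case probability of breakdown is $\Theta(\delta)$, with no dependence on the dimension.
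\end{abstract}

\section{Introduction}

Training labels often come from parties who are affected by the fitted model. A store manager who reports demand, for example, would like the forecast for her own store to be right, and may exaggerate in order to pull it her way. Strategyproof regression removes this incentive without payments \cite{perote2004,dekel2010,chen2018}. Its cost in accuracy is now known: the best deterministic strategyproof rule approximates the optimal squared loss within a factor of exactly $d+1$ \cite{huang2026}.

That guarantee assumes that every agent acts in her own interest. It gives no protection against a faulty or malicious agent, and on some designs a single such agent can move the optimal rule arbitrarily far. Robust statistics offers estimators that survive the corruption of almost half of the data in any dimension \cite{siegel1982,rousseeuw1984}, but these were not designed with incentives in mind. For $d=1$ there is no conflict, since the median is both strategyproof and maximally robust. The first strategyproof line estimators were variants of the repeated median \cite{perote2004}, and later ones also came from robust statistics \cite{chen2018}. This leads to a basic question:
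\begin{center}
\emph{How many Byzantine agents can a strategyproof regression rule tolerate?}
\end{center}
To our knowledge it has not been answered for any $d\ge2$. For lines, the strategyproof Brown--Mood estimator \cite{brown1951,chen2018} tolerates a fraction $1/4$, and nothing excluded $1/2$.

The form of one of our error bounds comes from the work of \citet{bolatov2026} on Byzantine-robust optimization. They normalize the update, so that an adversary has no control over its length. They also measure robustness by an unsquared inequality, which for the geometric median follows from the triangle inequality, and which for nearest neighbor mixing they derive from a bounded-leverage assumption. Our rules use a similar normalization, for each agent separately. An agent who cannot change the length of her contribution gains nothing by exaggerating. If lengths are measured in a suitable geometry, bounded leverage holds automatically and the unsquared inequality extends to regression. We then prove a converse: strategyproofness forces a rule to ignore the sizes of the residuals, and this limits its robustness.

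\paragraph{Contributions.}
Let $n$ be the number of agents and $B$ the number of Byzantine agents. We show that the normalized rule \algname{Byz-NLAD} tolerates every $B<n/(2d)$ on every design in general position (Theorem~\ref{thm:upper}). Its two error bounds contain, as special cases, the geometric-median coefficient of \cite{bolatov2026} for scalars and the ratio $d+1$ of \cite{huang2026}.

Our main result is that in polynomial regression every strategyproof mechanism needs $n>(d+1)B$ (Theorem~\ref{thm:lower}). The mechanism may be randomized, and we do not assume continuity, equivariance, anonymity or resistance to coalitions. The rule \algname{Byz-BAL} attains this limit to within one agent (Theorem~\ref{thm:bal}). So the optimal breakdown point is exactly $1/(d+1)$ for polynomial regression, including $1/3$ for lines. Over all designs in general position, its worst-case value is determined within a factor smaller than $2$.

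We also determine, up to a constant factor, the optimal probability of breakdown when the Byzantine set is fixed before the mechanism is drawn (Theorem~\ref{thm:static}).

\section{Assumptions and Problem Setup}

\paragraph{Problem.}
We use the model of \citet{chen2018}. Agent $i\in[n]$ has a public feature vector $x_i\in\R^d\setminus\{0\}$ and a private label $y_i\in\R$. The design $X\in\R^{n\times d}$ has rows $x_i^\top$ and rank $d<n$. An intercept, if present, is one of the $d$ parameters. We identify a model $\theta$ with its vector of predictions $z=X\theta$, which lies in the column space $V$ of $X$. A \emph{basis} is a set of $d$ agents with linearly independent features. The norm $\|\cdot\|$ is Euclidean.

A \emph{mechanism} $M$ is designed for a given $X$. It is a measurable, possibly randomized, map from reports $y\in\R^n$ to $M(y)\in V$. An unknown set $\cB\subset[n]$ of agents is Byzantine. These agents may collude, and may choose their reports after seeing all the others. The remaining agents form the regular set $\cG$.

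\begin{definition}[Strategyproofness]\label{def:sp}
A cost $h:\R\to\R$ is single-peaked at $a$ if it is strictly decreasing on $(-\infty,a]$ and strictly increasing on $[a,\infty)$. A mechanism is \emph{strategyproof} if
\[
\EE\, h\big(M_i(a,y_{-i})\big)\le \EE\, h\big(M_i(a',y_{-i})\big)
\]
for all $i,y_{-i},a,a'$ and every bounded cost $h$ that is single-peaked at $a$. A deterministic mechanism is \emph{group-strategyproof} if, for all single-peaked costs, no coalition can misreport so that all its members are weakly better off and one is strictly better off.
\end{definition}

The inequality holds for all reports of the others, so regular agents report truthfully whatever the Byzantine agents do. Every lottery over deterministic strategyproof mechanisms satisfies the definition.

\begin{definition}[Byzantine tolerance]\label{def:tol}
A mechanism \emph{tolerates the set} $\cB$ if for every $R>0$,
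\[
C_R(\cB):=\sup\Big\{\EE\|M(y)-z\| \;:\; z\in V,\ y\in\R^n,\ |y_i-z_i|\le R\text{ for all }i\notin\cB\Big\}<\infty .
\]
It \emph{tolerates $B$ faults} if it tolerates every set of at most $B$ agents. We write $B^\star(X)$ for the largest number of faults tolerated by a strategyproof mechanism, and $B^\circ(X)$ for the largest number tolerated by any mechanism.
\end{definition}

This is the notion of breakdown for a fixed design, stated so that it needs no equivariance. It is a weak requirement, since the bound may depend on $X$ and $R$ in any way. If the regular features span $\R^d$, it follows from any finite approximation ratio for the loss of the regular agents. A mechanism that tolerates a set tolerates all its subsets.

\paragraph{Assumptions.}
Some results use one of the following conditions on the design.

\begin{assumption}[General position]\label{as:gp}
Every set of $d$ agents is a basis.
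\end{assumption}

\begin{assumption}[Alternating design]\label{as:alt}
The determinants $\det(x_{i_1},\dots,x_{i_d})$ with $i_1<\dots<i_d$ are nonzero and all have the same sign.
\end{assumption}

A \emph{polynomial design} has $x_i=(1,t_i,\dots,t_i^{d-1})$ with $t_1<\dots<t_n$. It satisfies both assumptions by Vandermonde's formula. For $d=2$ it describes every problem of fitting a line to points with distinct abscissas.

\section{Related Work}

\paragraph{Strategyproof regression.}
\citet{perote2004} gave strategyproof rules for lines. \citet{dekel2010} proved that least absolute deviations (LAD) is group-strategyproof. \citet{chen2018} extended this to weighted LAD, and introduced resistant hyperplane mechanisms, which require well-separated groups of agents. \citet{huang2026} weighted LAD by the square roots of the leverage scores, obtained the ratio $d+1$ for the squared loss, and proved it optimal even among lotteries over strategyproof rules. These results concern accuracy when all agents are rational. The way a prediction can depend on the agent's own report is classical \cite{moulin1980,ehlers2002}, and we reprove the form we need in Lemma~\ref{lem:own}. Systems with both rational and Byzantine participants were studied in distributed computing by \citet{aiyer2005}.

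\paragraph{Breakdown points and regression depth.}
The breakdown of plain and weighted LAD on a fixed design is studied in \cite{ellis1992,giloni2006}. \citet{rousseeuw1999} introduced regression depth, related it to breakdown, and observed that on the moment curve no fit has depth much above $n/(d+1)$. We use a variant of their definition, and their example. Depth alone does not limit robustness, as the estimators of \cite{siegel1982,rousseeuw1984} show. The new step in our lower bound is that it does limit every strategyproof mechanism. That step uses Stein's identity for degrees of freedom \cite{stein1981}.

For $d=2$, \algname{Byz-BAL} is, up to tie-breaking, the catline of \citet{hubert1998}, whose breakdown point $1/3$ was known. We prove that it is group-strategyproof, that it is optimal among strategyproof rules, and that both facts extend to polynomials of every degree. The random choice of scale in Theorem~\ref{thm:static} follows an idea of \citet{drucker2013}.

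\paragraph{Normalization.}
Regression estimators that balance normalized gradients are classical \cite{martin1989,maronna1991}. So is the change of geometry that we use, which goes back to \citet{tyler1987} and \citet{forster2002}. \citet{hardt2013} applied it to robust subspace recovery, and \citet{cherapanamjeri2024} applied it to approximate centerpoints. We therefore do not claim \algname{Byz-NLAD} as a new type of estimator. What we add is its guarantee for every design and its near-optimality among all strategyproof mechanisms.

\section{Two Methods: \algname{Byz-NLAD} and \algname{Byz-BAL}}

The first method, normalized least absolute deviations, applies to every design. Its input $c\in[0,1]^n$ prescribes the influence of each agent. We call $c$ \emph{admissible} if $c_i=\PP(i\in S)$ for some random basis $S$. Under Assumption~\ref{as:gp}, the choice $c_i=d/n$ is admissible.

\begin{algorithm}[H]
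\caption{\algname{Byz-NLAD}}\label{alg:nlad}
\begin{algorithmic}[1]
\REQUIRE design $X$, admissible vector $c$, accuracy $\varepsilon>0$
\STATE Set $a_i=1$ for all $i$. For the current $a$, write $\Sigma=\sum_i a_ix_ix_i^\top$ and $\tau_i=a_i\,x_i^\top\Sigma^{-1}x_i$
\WHILE{$\|\tau-c\|_1>\varepsilon$}
\STATE Update $a_i\leftarrow a_i\exp(c_i-\tau_i)$ for all $i$, and recompute $\Sigma$ and $\tau$
\ENDWHILE
\STATE Set $w_i=\sqrt{a_i\tau_i}$ and collect the reports $y$
\STATE Output the minimizer $\hat z$ of $\sum_i w_i|y_i-z_i|$ over $z\in V$ that has the smallest norm
\end{algorithmic}
\end{algorithm}

To see the normalization, let $f_i(\theta)=\frac12(y_i-\inp{x_i}{\theta})^2$ and $\|g\|_*=(g^\top\Sigma^{-1}g)^{1/2}$. Since $w_i=\tau_i/\|x_i\|_*$, the optimality condition in line 6 reads
\[
\sum_{i=1}^n\tau_i\,\frac{\nabla f_i(\theta)}{\|\nabla f_i(\theta)\|_*}=0,
\]
with the usual subgradient convention at zero residuals. Agent $i$ contributes a vector of length $\tau_i\approx c_i$, however large her residual is.

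The second method, balanced signs, applies to alternating designs. It uses the same normalized residuals, but groups them according to the order of the agents. Let $\Sign(e)$ be $\{1\}$ for $e>0$, $\{-1\}$ for $e<0$, and $[-1,1]$ for $e=0$.

\begin{algorithm}[H]
\caption{\algname{Byz-BAL}}\label{alg:bal}
\begin{algorithmic}[1]
\REQUIRE alternating design $X$, reports $y$
\STATE Set $m=\lfloor n/(d+1)\rfloor$. For $k=0,\dots,d$, set $I_k=\{km+1,\dots,(k+1)m\}$ and $b_k=k/(2d)$
\STATE Output the $\hat z\in V$ for which there are $\lambda\in\R$ and $s_i\in\Sign(y_i-\hat z_i)$ with
\begin{equation}\label{eq:bal}
(-1)^k\sum_{i\in I_k}s_i=\lambda+b_k,\qquad k=0,\dots,d
\end{equation}
\end{algorithmic}
\end{algorithm}

The offsets $b_k$ only break ties. Without them, \eqref{eq:bal} says that the fit bisects the union of every two consecutive blocks. At least $d$ of the right-hand sides are not integers, so the output interpolates at least $d$ agents. For fixed $d$ it can therefore be found in polynomial time by enumeration.

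\section{Robustness Analysis}

We first give the guarantee for arbitrary designs. All proofs are in the appendix.

\begin{theorem}[Robustness of \algname{Byz-NLAD}]\label{thm:upper}
For every design and every admissible $c$, Algorithm~\ref{alg:nlad} terminates and is group-strategyproof. Let $\beta:=\sum_{i\in\cB}\tau_i$, so that $\beta\le\sum_{i\in\cB}c_i+\varepsilon$. If $\beta<1/2$, then the algorithm tolerates $\cB$, and for all reports $y$ and all $z\in V$,
\begin{align}
\sum_{i\in\cG}w_i|\hat z_i-z_i|&\le 2\Big(1+\frac{\beta}{1-2\beta}\Big)\sum_{i\in\cG}w_i|y_i-z_i|,\label{eq:lin}\\
\sum_{i\in\cG}a_i(y_i-\hat z_i)^2&\le \frac{(1-\beta)(d+1-4\beta)}{(1-2\beta)^2}\sum_{i\in\cG}a_i(y_i-z_i)^2.\label{eq:sq}
\end{align}
\end{theorem}

\begin{remark}[Special cases]
For $d=1$, $x_i=1$ and $c_i=1/n$, the factor in \eqref{eq:lin} is $2(1+B/(n-2B))$ with $B=|\cB|$. This is the coefficient of the geometric median in \cite{bolatov2026}. If $c$ is the vector of leverage scores of $X$, the loop is skipped and $a_i=1$. The rule is then that of \cite{huang2026}, and \eqref{eq:sq} extends its ratio $d+1$ from $\beta=0$ to all $\beta<1/2$. That choice of $c$ can place $\beta\ge1/2$ on a single agent, which is why the loop is needed.
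\end{remark}

Our main theorem shows that the loss of a factor of order $d$ cannot be avoided.

\begin{theorem}[Impossibility]\label{thm:lower}
Let $X$ be a polynomial design. For every strategyproof mechanism, deterministic or randomized, there is a set of at most $\lceil n/(d+1)\rceil$ consecutive agents that it does not tolerate. In particular, tolerating $B$ faults requires $n>(d+1)B$.
\end{theorem}

\begin{theorem}[Robustness of \algname{Byz-BAL}]\label{thm:bal}
Let Assumption~\ref{as:alt} hold. The output of Algorithm~\ref{alg:bal} exists and is unique, and the mechanism is group-strategyproof. There is a constant $K$, depending only on $X$, with the following property. If $|\cB\cap(I_j\cup I_k)|<m$ for all $j\ne k$, then for all reports $y$ and all $z\in V$,
\[
\|\hat z-z\|\le K\max_{i\in\cG}|y_i-z_i| .
\]
In particular, the mechanism tolerates $\lfloor n/(d+1)\rfloor-1$ faults.
\end{theorem}

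\begin{corollary}[Optimal breakdown point]\label{cor:main}
\begin{enumerate}
\item[]
\item For every design, $B^\star(X)+1\ge (B^\circ(X)+1)/d$.
\item In general position, $B^\circ(X)=\lfloor(n-d)/2\rfloor$ and $B^\star(X)\ge\lceil n/(2d)\rceil-1$.
\item For every polynomial design,
\[
\Big\lfloor\frac{n}{d+1}\Big\rfloor-1\;\le\;B^\star(X)\;\le\;\Big\lceil\frac{n}{d+1}\Big\rceil-1 .
\]
\end{enumerate}
\end{corollary}

\begin{remark}[Weighted LAD does not reach the optimum]
Take a polynomial design whose nodes form $d$ tight clusters of $q=n/d$ agents each. Given any weights, let $W>0$ be the largest total weight of a cluster, and let $A$ consist of the $\lfloor q/2\rfloor+1$ heaviest agents of that cluster. If the clusters are tight enough, a Lagrange polynomial gives $v\in V$ within $1/(2n)$ of $1$ on that cluster and within $1/(2n)$ of $0$ on the others. Then
\[
\sum_{i\in A}w_i|v_i|-\sum_{i\notin A}w_i|v_i|\ge \frac Wq-\frac{dW}{2n}>0 .
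\]
Suppose that $A$ reports $Tv_i$ and the other labels are $0$. As $T\to\infty$, the fit $Tv$ has a smaller objective than every fit in any fixed bounded set, so $A$ is not tolerated. Thus the fraction $1/(2d)$ is the best worst-case guarantee for weighted LAD, and Theorem~\ref{thm:bal} needs a different rule.
\end{remark}

Definition~\ref{def:tol} bounds the expected error, so it allows no chance of breakdown. One may instead draw a deterministic rule at random after $\cB$ is fixed, and ask that it tolerate $\cB$ with good probability. The Byzantine reports may still depend on the rule that is drawn. Interpolating $d$ random agents succeeds with probability only about $(1-\delta)^d$, where $\delta=|\cB|/n$.

\begin{theorem}[Byzantine set fixed in advance]\label{thm:static}
\begin{enumerate}
\item[]
\item For all $d$ and $\varepsilon>0$ there is $n_0$ such that the following holds for every design in general position with $n\ge n_0$. There is a distribution over group-strategyproof mechanisms under which every fixed set $\cB$ is tolerated with probability at least $1-2|\cB|/n-\varepsilon$.
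\item On a polynomial design, for every $B\le n$ and every distribution over strategyproof mechanisms, some set of $B$ agents is tolerated with probability at most $1-B/n+1/(d+1)$.
\end{enumerate}
\end{theorem}

Our $n_0$ comes from Ramsey's theorem and is very large. The first part shows what is possible and is not a practical method.

\paragraph{Proof roadmap.}
Theorem~\ref{thm:upper} combines a bounded-leverage inequality (Lemma~\ref{lem:lev}) with the unsquared argument of \cite{bolatov2026}. Theorem~\ref{thm:bal} rests on the fact that a nonzero element of $V$ cannot alternate in sign on $d+1$ agents (Lemma~\ref{lem:alt}). The difficulty in Theorem~\ref{thm:lower} is that strategyproofness only controls how an agent affects her own prediction. She could still rotate the fit around her own point, and a mechanism might use this to discount outliers. We exclude this in three steps.
\begin{enumerate}
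\item \textbf{Forced interpolation (Lemmas~\ref{lem:own} and~\ref{lem:interp}).} The divergence of $y\mapsto\EE M(y)$ is the expected number of interpolated agents. After a wide random shift along $V$, its average is close to $d$. So the output interpolates a basis with probability close to one.
\item \textbf{Only signs matter (Lemma~\ref{lem:depth}).} For generic labels, distinct bases give distinct predictions to an agent outside them. An agent who moves away from the fit keeps her own prediction, and hence keeps the whole fit. Many agents can thus move onto a distant hyperplane while the output stays behind.
\item \textbf{Counting.} For the labels $y_i=t_i^d$, all but $\lceil n/(d+1)\rceil$ agents can be placed on one distant hyperplane in this way.
\end{enumerate}

\section{Conclusion}

The median is both strategyproof and maximally robust, but this agreement ends at $d=1$. In regression, strategyproofness lowers the worst-case breakdown point from $1/2$ to $\Theta(1/d)$. The exact value is $1/(d+1)$ for polynomial regression and $1/3$ for lines. Rules that balance normalized residuals attain these bounds.

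Three questions remain. For $d\ge3$ we have not determined the worst-case constant over all designs in general position, which lies between $1/(2d)$ and $1/(d+1)$. A factor of about $2$ also separates the two parts of Theorem~\ref{thm:static} when $d$ is large. Finally, our impossibility theorem uses truthfulness for all single-peaked costs, as in \cite{chen2018}. It does not cover mechanisms that are truthful only for one known cost, such as the expected absolute error.

\appendix

\section{Technical Lemmas}

\begin{lemma}[Special case of Theorem 1 from \citet{chen2018}]\label{lem:gsp}
Let $w_i>0$ be weights that do not depend on the reports. The mechanism that minimizes $\sum_iw_i|y_i-z_i|$ over $z\in V$, and breaks ties by minimizing a fixed strictly convex function, is group-strategyproof.
\end{lemma}

The next lemma is the standard potential argument for this change of geometry (compare \cite{hardt2013}).

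\begin{lemma}[Termination]\label{lem:scale}
Let $D$ be the minimum of $\det(X_S)^2$ over all bases $S$. The loop in Algorithm~\ref{alg:nlad} makes at most $2n\varepsilon^{-2}\log(\det(X^\top X)/D)$ updates.
\end{lemma}

\begin{proof}
Write $a_i=e^{\ell_i}$ and $u_i=\sqrt{a_i}\,\Sigma^{-1/2}x_i$. Then
\begin{equation}\label{eq:iso}
\sum_iu_iu_i^\top=I,\qquad \tau_i=\|u_i\|^2\le1,\qquad\sum_i\tau_i=d .
\end{equation}
Let $\Phi(\ell)=\log\det\Sigma-\inp{c}{\ell}$. Since $c$ is admissible, $\inp{c}{\ell}$ is an average of the sums $\sum_{i\in S}\ell_i$ over bases. The Cauchy--Binet formula therefore gives
\[
\det\Sigma=\sum_S\det(X_S)^2\exp\Big(\sum_{i\in S}\ell_i\Big)\ge D\,e^{\inp{c}{\ell}},
\]
so $\Phi\ge\log D$. Next, $\nabla\Phi=\tau-c$ and $\nabla^2\Phi=\operatorname{diag}(\tau)-(\inp{u_i}{u_j}^2)_{ij}\preceq I$, because the subtracted matrix is a Gram matrix. An update is a gradient step with stepsize one, so it lowers $\Phi$ by at least $\frac12\|\tau-c\|^2\ge\varepsilon^2/(2n)$. The initial value is $\log\det(X^\top X)$.
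\end{proof}

\begin{lemma}[Bounded leverage]\label{lem:lev}
For all $v\in V$ and all $i$,
\[
w_i|v_i|\le\tau_i\sum_jw_j|v_j|\qquad\text{and}\qquad a_iv_i^2\le\tau_i\sum_ja_jv_j^2 .
\]
\end{lemma}

\begin{proof}
Let $v=X\theta\ne0$ and $g=\Sigma^{1/2}\theta$, so that $\sqrt{a_i}\,v_i=\inp{u_i}{g}$. By \eqref{eq:iso}, $\sum_ja_jv_j^2=\|g\|^2$, and the second claim is the Cauchy--Schwarz inequality. For the first, $w_i|v_i|=\|u_i\|\,|\inp{u_i}{g}|\le\tau_i\|g\|$, while
\[
\sum_jw_j|v_j|=\sum_j\|u_j\|\,|\inp{u_j}{g}|\ge\sum_j\frac{\inp{u_j}{g}^2}{\|g\|}=\|g\| . \qedhere
\]
\end{proof}

\begin{lemma}[Alternation]\label{lem:alt}
Under Assumption~\ref{as:alt} there is $K=K(X)$ with the following property. Let $v\in V$, $R\ge0$, $\xi\in\{\pm1\}$ and $i_0<\dots<i_d$. If $\xi(-1)^kv_{i_k}\le R$ for all $k$, then $\|v\|\le KR$. In particular, $v=0$ if $R=0$.
\end{lemma}

\begin{proof}
The square matrix with rows $(v_{i_k},x_{i_k}^\top)$ is singular. Expanding its determinant along the first column gives $\sum_k(-1)^k\alpha_kv_{i_k}=0$, where by Assumption~\ref{as:alt} we may take all $\alpha_k>0$. Hence
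\[
-R\sum_{l\ne k}\frac{\alpha_l}{\alpha_k}\le\xi(-1)^kv_{i_k}\le R .
\]
The entries $v_{i_0},\dots,v_{i_d}$ determine $v$ linearly, and there are finitely many choices of indices.
\end{proof}

In the next three lemmas, $M$ is strategyproof and tolerates the empty set. Then $F(y):=\EE M(y)\in V$ is finite for every $y$.

\begin{lemma}[Effect of an agent on her own prediction]\label{lem:own}
Fix $i$ and $y_{-i}$, and let $Q_a=M_i(a,y_{-i})$.
\begin{enumerate}
\item If $u<\min\{a,a'\}$ or $u>\max\{a,a'\}$, then $\PP(Q_a=u)=\PP(Q_{a'}=u)$.
\item The function $a\mapsto\EE Q_a$ is Lipschitz, and its derivative equals $\PP(Q_a=a)$ for almost every $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} Let $u<\min\{a,a'\}$. For $\eta>0$, the cost $h(q)=\mathbf 1\{q\le u\}+\eta\arctan|q-a|$ is bounded and single-peaked at $a$. Applying Definition~\ref{def:sp} and letting $\eta\to0$ gives $\PP(Q_a\le u)\le\PP(Q_{a'}\le u)$. Exchanging $a$ and $a'$ gives equality. So there is a nondecreasing function $L$ with $\PP(Q_a\le u)=L(u)$ whenever $u<a$. By symmetry, there is a nonincreasing function $U$ with $\PP(Q_a\ge u)=U(u)$ whenever $u>a$. Thus the laws of $Q_a$ and $Q_{a'}$ agree outside the closed interval between $a$ and $a'$.

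\textbf{Part 2.} Integrating the two tails gives
\[
\EE Q_a=a+\int_a^\infty U(u)\,du-\int_{-\infty}^aL(u)\,du .
\]
This function is Lipschitz. Except at countably many $a$, both $L$ and $U$ are continuous at $a$, and there the derivative is $1-U(a)-L(a)=\PP(Q_a=a)$.
\end{proof}

\begin{lemma}[Forced interpolation]\label{lem:interp}
Let $r$ have a smooth density supported in $[-R,R]^n$. Let $Z$ be an independent centered Gaussian vector in $V$ with covariance $\sigma^2I_V$, and let $Y=Z+r$. Let $N$ be the number of agents with $M_i(Y)=Y_i$. Then
\[
\PP(N\ne d)\le C_R(\varnothing)\,\sqrt d/\sigma .
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $r$. Then $Y$ has the smooth density $p(y)=\EE\varphi(y-Z)$. Both $p$ and $\nabla p$ have Gaussian decay and vanish outside $V+[-R,R]^n$. On that set, $\|F(y)\|\le\|y\|+R\sqrt n+C_R(\varnothing)$, so the integrals below converge absolutely. By Lemma~\ref{lem:own}, Part 2, we may integrate by parts on each line parallel to a coordinate axis, which gives
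\[
\EE N=\sum_i\int p(y)\,\partial_iF_i(y)\,dy=-\int\inp{F(y)}{\nabla p(y)}dy .
\]
For fixed $y$ and $g\in V$, Gaussian integration by parts on $V$ gives
\[
\inp{g}{\nabla p(y)}=\EE\inp{g}{\nabla\varphi(y-Z)}=-\sigma^{-2}\,\EE\big[\inp{g}{Z}\varphi(y-Z)\big].
\]
Take $g=F(y)$ and integrate over $y$. Since $\EE\|Z\|^2=d\sigma^2$,
\[
\EE N=\sigma^{-2}\,\EE\inp{F(Y)}{Z}=d+\sigma^{-2}\,\EE\inp{F(Y)-Z}{Z}\ge d-C_R(\varnothing)\sqrt d/\sigma .
\]
Because $Y$ has a density and $\dim V=d$, almost surely no element of $V$ agrees with $Y$ in $d+1$ coordinates. Thus $N\le d$ almost surely, and $\PP(N\ne d)\le d-\EE N$.
\end{proof}

For a basis $S$, let $z^S(y)$ be the element of $V$ that agrees with $y$ on $S$, and let $e^S(y)=y-z^S(y)$. Both maps are linear, and $e^S$ vanishes on $V$. Call $y$ \emph{generic} if $e^S_i(y)\ne0$ for all bases $S$ and all $i\notin S$. For $v\in V\setminus\{0\}$, define
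\[
A(y,S,v):=\{i:\ v_i\ne0\text{ and }e_i^S(y)\,v_i\le0\}.
\]
These are the agents who lose when the fit $z^S(y)$ moves slightly in the direction $v$. The smallest size of this set over $v$ is a variant of the regression depth of $z^S(y)$.

\begin{lemma}[Only signs matter]\label{lem:depth}
Let Assumption~\ref{as:gp} hold and let $y^0$ be generic. There is a basis $S$ such that $M$ tolerates none of the sets $A(y^0,S,v)$, $v\in V\setminus\{0\}$.
\end{lemma}

\begin{proof}
Suppose that for every basis $S$ there is a unit vector $v^S\in V$ such that $M$ tolerates $A_S:=A(y^0,S,v^S)$. Put
\[
C=\max_SC_1(A_S),\qquad K_0=\max_S\max_{\|r\|_\infty\le1}\|z^S(r)\| .
\]
Multiplying $y^0$ by a positive number does not change the sets $A_S$, so assume $\|y^0\|_\infty\le1/2$. Let $r$ have a smooth density supported in a small neighborhood of $y^0$ inside $[-1,1]^n$. By genericity, we can choose the neighborhood so that on it each $e^S(r)$ has the same signs as $e^S(y^0)$. Let $Y=Z+r$ as in Lemma~\ref{lem:interp}, and note that $e^S(Y)=e^S(r)$. Fix $T>K_0$ and put $\eta=C_{1+T}(\varnothing)\sqrt d/\sigma$.

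\textbf{Step 1: a chain of profiles.} Fix $S$ and write $v=v^S$. List the agents with $e^S_j(y^0)v_j>0$ as $j_1,\dots,j_k$. None of them belongs to $S$. Let $Y^0=Y$, and obtain $Y^l$ from $Y^{l-1}$ by adding $Tv_{j_l}$ to coordinate $j_l$. Then $z^S(Y^l)=z^S(Y)$ for all $l$. Each $Y^l$ is a deterministic shift of $Y$, so Lemma~\ref{lem:interp} applies to it with $R=1+T$. Define
\[
p_{S,l}=\PP\big(M(Y^l)=z^S(Y)\big).
\]

\textbf{Step 2: one move loses probability at most $\eta$.} Let $j=j_l$ and condition on $Y$. The reports $Y^{l-1}_j$ and $Y^l_j$ lie strictly on the same side of $z^S_j(Y)$, and the other reports are unchanged. Applying Lemma~\ref{lem:own}, Part 1, and averaging over $Y$, we get
\[
\PP\big(M_j(Y^l)=z^S_j(Y)\big)=\PP\big(M_j(Y^{l-1})=z^S_j(Y)\big)\ge p_{S,l-1}.
\]
By Lemma~\ref{lem:interp} and Assumption~\ref{as:gp}, outside an event of probability at most $\eta$ we have $M(Y^l)=z^{S'}(Y^l)$ for some basis $S'$. If also $M_j(Y^l)=z_j^S(Y)$, then
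\begin{equation}\label{eq:coincide}
z^{S'}_j(Y^l)=z^S_j(Y^l).
\end{equation}
Suppose that $S'\ne S$, and pick $i\in S\setminus S'$. The linear form $z^{S'}_j(y)$ does not involve $y_i$. By Cramer's rule, the coefficient of $y_i$ in $z^S_j(y)$ is $\pm\det X_{(S\setminus\{i\})\cup\{j\}}/\det X_S$. This is nonzero because $j\notin S$. So \eqref{eq:coincide} is a nontrivial linear equation, and it has probability zero since $Y^l$ has a density. There are finitely many $S'$, and we conclude that $p_{S,l}\ge p_{S,l-1}-\eta$. Hence $p_{S,k}\ge p_{S,0}-n\eta$.

\textbf{Step 3: the last profile.} An agent $i\notin A_S$ either has $v_i=0$ or is one of $j_1,\dots,j_k$. In both cases $Y^k_i=(Z+Tv)_i+r_i$. Since $M$ tolerates $A_S$,
\[
\EE\|M(Y^k)-Z-Tv\|\le C .
\]
On the event $M(Y^k)=z^S(Y)=Z+z^S(r)$, this norm is at least $T-K_0$. Thus $p_{S,k}\le C/(T-K_0)$.

Finally, Lemma~\ref{lem:interp} gives $\sum_Sp_{S,0}\ge1-\eta$. Combining the three steps,
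\[
1-\eta\le\binom nd\Big(\frac{C}{T-K_0}+n\eta\Big).
\]
Letting $\sigma\to\infty$ and then $T\to\infty$ gives $1\le0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Termination is Lemma~\ref{lem:scale}. The weights are fixed before the reports are collected, so Lemma~\ref{lem:gsp} gives group-strategyproofness.

\textbf{The unsquared bound.} Let $v=\hat z-z$, and write $W_A=\sum_{i\in A}w_i|v_i|$. The triangle inequality gives
\[
|y_i-\hat z_i|-|y_i-z_i|\ge
\begin{cases}|v_i|-2|y_i-z_i|,&i\in\cG,\\ -|v_i|,&i\in\cB.\end{cases}
\]
Sum these inequalities with the weights $w_i$. By the optimality of $\hat z$,
\[
W_\cG-W_\cB\le2\sum_{i\in\cG}w_i|y_i-z_i| .
\]
Lemma~\ref{lem:lev} gives $W_\cB\le\beta(W_\cG+W_\cB)$, so $W_\cG-W_\cB\ge\frac{1-2\beta}{1-\beta}W_\cG$. This proves \eqref{eq:lin}. It also gives $W_{[n]}\le W_\cG/(1-\beta)$. As all weights are positive, $W_{[n]}$ is a norm of $v$, and $\cB$ is tolerated.

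\textbf{The squared bound.} After multiplying $x_i$ and $y_i$ by $\sqrt{a_i}$, we may assume $a_i=1$ and $w_i=\sqrt{\tau_i}$. Let $e=y-\hat z$, and let $\rho$ be the factor in \eqref{eq:sq}. For $v\in V\setminus\{0\}$, put $P=\{i\in\cG:e_iv_i>0\}$ and $Q=\cG\setminus P$. We claim that
\begin{equation}\label{eq:angle}
\|v_Q\|^2\ge\|v_\cG\|^2/\rho .
\end{equation}
By Lemma~\ref{lem:lev}, $\|v_\cG\|^2\ge(1-\beta)\|v\|^2$. Scale $v$ by a positive number so that $\|v_\cG\|^2=1-\beta$. Then $\|v\|\le1$, and hence $|v_i|\le w_i$ for all $i$. Let $q=\|v_Q\|^2$. Since $\sum_{i\in P}\tau_i\ge\|v_P\|^2=1-\beta-q$, \eqref{eq:iso} gives $\sum_{i\in Q}\tau_i\le d-1+q$.

The derivative of the objective at $\hat z$ in the direction $v$ is nonnegative, which implies $W_P\le W_Q+W_\cB$. Therefore
\[
1-\beta-q\le W_P\le\sqrt{(d-1+q)\,q}+\beta .
\]
If $q\le1-2\beta$, moving $\beta$ to the left and squaring gives $q\ge(1-2\beta)^2/(d+1-4\beta)$. If $q>1-2\beta$, the same bound holds because $d+1-4\beta\ge1-2\beta$. This proves \eqref{eq:angle}.

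It follows that $\inp{e_\cG}{v_\cG}\le\|e_\cG\|\,\|v_P\|\le\sqrt{1-1/\rho}\,\|e_\cG\|\,\|v_\cG\|$ for every $v\in V$. Thus
\[
\|e_\cG-v_\cG\|^2\ge\|e_\cG\|^2-2\sqrt{1-1/\rho}\,\|e_\cG\|\,\|v_\cG\|+\|v_\cG\|^2\ge\|e_\cG\|^2/\rho .
\]
Taking $v=z-\hat z$ gives \eqref{eq:sq}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
If the mechanism does not tolerate the empty set, it tolerates no set. Otherwise let $y^0_i=t_i^d$. For a basis $S=\{i_1<\dots<i_d\}$, the residual $e^S(y^0)$ is the vector of values of
\[
e(t)=\prod_{k=1}^d(t-t_{i_k}),
\]
the only monic polynomial of degree $d$ that vanishes at these nodes. In particular, $y^0$ is generic. Let $S$ be the basis given by Lemma~\ref{lem:depth}.

Put $i_0=1$ and $i_{d+1}=n$. For $k=0,\dots,d$, let $A_k=\{i:i_k\le i\le i_{k+1}\}$, and define
\[
g_0(t)=t-t_{i_1},\qquad g_d(t)=t_{i_d}-t,\qquad g_k(t)=(t-t_{i_k})(t-t_{i_{k+1}})\quad(0<k<d).
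\]
Each $g_k$ divides $e$, and the quotient is a nonzero polynomial of degree less than $d$. Its values form a vector $v^k\in V\setminus\{0\}$. For $i\notin A_k$ we have $g_k(t_i)>0$, so $e(t_i)v_i^k=g_k(t_i)(v^k_i)^2$ is positive unless $v^k_i=0$. Hence $A(y^0,S,v^k)\subseteq A_k$, and the mechanism tolerates none of the sets $A_k$.

The sizes of these $d+1$ sets sum to $(n-1)+(d+1)=n+d$. So one of them has at most $\lfloor(n+d)/(d+1)\rfloor=\lceil n/(d+1)\rceil$ elements.
\end{proof}

\section{Proof of Theorem~\ref{thm:bal}}

\begin{proof}
\textbf{Existence.} For $\eta\in(0,1]$, let $\psi(e)=\tanh(e/\eta)$. For $u\in[0,1]$, consider the following $d+1$ equations in the unknowns $(z,\lambda)\in V\times\R$:
\begin{equation}\label{eq:smooth}
(-1)^k\sum_{i\in I_k}\psi(uy_i-z_i)-\lambda-ub_k=0,\qquad k=0,\dots,d .
\end{equation}
The Jacobian is invertible everywhere. Indeed, a vector $(v,\mu)$ in its kernel satisfies
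\[
(-1)^k\sum_{i\in I_k}\psi'(uy_i-z_i)\,v_i=-\mu\qquad\text{for all }k .
\]
Choose $\xi\in\{\pm1\}$ with $\xi\mu\ge0$. Since $\psi'>0$, every block contains an $i$ with $\xi(-1)^kv_i\le0$. Lemma~\ref{lem:alt} gives $v=0$, and then $\mu=0$.

The solutions are bounded uniformly in $u$ and $\eta$. The equation for $k=0$ gives $|\lambda|\le m$. Choose $\xi$ with $\xi\lambda\ge0$. Since $0\le b_k\le1/2$, every block contains an $i$ with $\xi(-1)^k\psi(uy_i-z_i)\ge-1/2$. As $\tanh1>1/2$, this agent satisfies $\xi(-1)^kz_i\le\|y\|_\infty+1$. Lemma~\ref{lem:alt} now bounds $\|z\|$.

The set of $u\in[0,1]$ for which \eqref{eq:smooth} has a solution contains $0$, where $(z,\lambda)=(0,0)$ works. It is open by the implicit function theorem and closed by boundedness, so it contains $1$. Now take $u=1$ and let $\eta\to0$ along a sequence on which $z$, $\lambda$ and the values $\psi(y_i-z_i)$ converge. The limits satisfy \eqref{eq:bal} with $s_i\in\Sign(y_i-z_i)$.

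\textbf{Uniqueness and group-strategyproofness.} Let $(z,s,\lambda)$ solve \eqref{eq:bal} for the true labels $y$, and let $(z',s',\lambda')$ solve it for reports $y'$. Suppose that every agent with $y_i'\ne y_i$ weakly prefers $z_i'$ to $z_i$. We show that $v:=z'-z$ is zero. This gives uniqueness when $y'=y$, and group-strategyproofness in general.

First,
\begin{equation}\label{eq:mono}
(s_i-s_i')\,v_i\ge0\qquad\text{for every agent $i$ in the blocks.}
\end{equation}
If $y_i'=y_i$, this is the monotonicity of $\Sign$. If $y'_i\ne y_i$ and $v_i>0$, then $y_i>z_i$, since otherwise the agent would be strictly worse off. So $s_i=1\ge s_i'$. The case $v_i<0$ is symmetric.

Suppose that $\lambda\ne\lambda'$, and let $\xi$ be the sign of $\lambda'-\lambda$. Subtracting the two systems shows that every block contains an $i$ with $\xi(-1)^k(s_i-s_i')<0$. By \eqref{eq:mono}, this agent has $\xi(-1)^kv_i\le0$, and Lemma~\ref{lem:alt} gives $v=0$.

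Suppose now that $\lambda=\lambda'$. At most one of the numbers $\lambda+b_k$ is an integer. Consider a block $I_k$ for which $\lambda+b_k$ is not an integer, and assume that $v$ is strictly positive on all of it, or strictly negative on all of it. The sums of $s$ and $s'$ over $I_k$ are equal, so \eqref{eq:mono} forces $s_i=s_i'$ on $I_k$. Some $i\in I_k$ has $|s_i|<1$, and hence $z_i=y_i$ and $z_i'=y_i'$. If $y_i'=y_i$, then $v_i=0$. If $y_i'\ne y_i$, the agent has left her peak and is strictly worse off. Both are contradictions.

So at least $d$ blocks each contain an entry $v_i\le0$ and an entry $v_i\ge0$. Let $I_l$ be the remaining block, pick any $i_l\in I_l$, and choose $\xi$ with $\xi(-1)^lv_{i_l}\le0$. In every other block we can pick $i_k$ with $\xi(-1)^kv_{i_k}\le0$. Lemma~\ref{lem:alt} again gives $v=0$.

\textbf{Robustness.} Let $B_k=|\cB\cap I_k|$. The hypothesis implies that every block contains a regular agent. We claim that for some $\xi\in\{\pm1\}$, every block $I_k$ contains a regular agent with $\xi(-1)^ks_i>-1$.

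Otherwise there is a block $I_j$ in which all regular agents have $(-1)^js_i=-1$, and a block $I_k$ in which all regular agents have $(-1)^ks_i=1$. These blocks are distinct, and \eqref{eq:bal} gives
\[
\lambda+b_j\le-m+2B_j,\qquad\lambda+b_k\ge m-2B_k .
\]
Then $b_k-b_j\ge2(m-B_j-B_k)\ge2$, which is false. This proves the claim.

The agent that it provides in $I_k$ has $\xi(-1)^k(y_i-\hat z_i)\ge0$. For every $z\in V$, she therefore satisfies
\[
\xi(-1)^k(\hat z_i-z_i)\le\xi(-1)^k(y_i-z_i)\le\max_{l\in\cG}|y_l-z_l| .
\]
Lemma~\ref{lem:alt}, applied to $\hat z-z$, gives the stated bound. In particular, the map $y\mapsto\hat z$ is locally bounded. Its graph is closed, so it is continuous and hence measurable.
\end{proof}

\section{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{thm:static}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\Delta$ be the smallest number of nonzero entries of a nonzero vector in $V$. We first recall why $B^\circ(X)+1=\lceil\Delta/2\rceil$.

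If $2B\ge\Delta$, split the support of a sparsest vector $v$ into two sets of size at most $B$. Consider the profile that equals $Tv$ on the first set and $0$ elsewhere. It differs from each of $0$ and $Tv$ in at most $B$ entries. Letting $T\to\infty$ shows that no mechanism tolerates $B$ faults.

If $2B<\Delta$, output a $\hat z\in V$ that minimizes the $(B+1)$-th largest absolute residual. If $|y_i-z_i|\le R$ for all but $B$ agents, then $|\hat z_i-z_i|\le2R$ for at least $n-2B$ agents. The features of any $n-2B$ agents span $\R^d$, so $\|\hat z-z\|$ is bounded in terms of $X$ and $R$.

\textbf{Part 1.} Remove disjoint bases until the remaining features no longer span $\R^d$, and let $k$ be the number removed. Some nonzero $v\in V$ vanishes on the remaining agents, so $kd\ge\Delta$. The uniform distribution on the removed bases gives an admissible $c$ with $c_i\le1/k$. With $\varepsilon=1/(4n)$ and $|\cB|<k/2$, we have $\beta\le\frac12-\frac1{2k}+\varepsilon<\frac12$. By Theorem~\ref{thm:upper},
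\[
B^\star(X)+1\ge\lceil\Delta/(2d)\rceil\ge\lceil\Delta/2\rceil/d .
\]

\textbf{Part 2.} In general position, $\Delta=n-d+1$, which gives the value of $B^\circ(X)$. Take $c_i=d/n$ and $\varepsilon=1/(4n)$. If $2d|\cB|<n$, then $\beta\le\frac12-\frac1{2n}+\varepsilon<\frac12$, and Theorem~\ref{thm:upper} applies.

\textbf{Part 3.} Combine Theorems~\ref{thm:lower} and~\ref{thm:bal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
\textbf{Part 1.} Fix an integer $H\ge1$. Color each increasing $d$-tuple of agents by the sign of its determinant. By Ramsey's theorem, there is $n_1=n_1(d,H)$ such that any $n_1$ agents include $(d+1)^H$ agents whose tuples all have the same color. Such a group satisfies Assumption~\ref{as:alt}. Let $n>n_1$, and extract disjoint groups of this kind until fewer than $n_1$ agents remain.

For $h=0,\dots,H$, split each group into $(d+1)^h$ consecutive windows of equal size, which we call the windows of level $h$. Draw $h$ uniformly from $\{0,\dots,H-1\}$, and then draw a window of level $h$ uniformly. Run \algname{Byz-BAL} on the agents in this window, and use the fitted model for everyone. Its blocks are the $d+1$ windows of level $h+1$ inside the chosen window. The proof of Theorem~\ref{thm:bal} shows that no coalition can change the output without harming a member in the window, so the resulting mechanism is group-strategyproof.

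Let $\delta_k$ be the Byzantine fraction in block $k$, and let $\bar\delta$ be the Byzantine fraction in the window. By Theorem~\ref{thm:bal}, $\cB$ is tolerated if $\max_k\delta_k<1/2$.

Pick an agent uniformly from the union of the groups, and let $\mu_h$ be the Byzantine fraction in her window of level $h$. Then $\mu_0,\dots,\mu_H$ is a martingale in $[0,1]$ with mean at most $|\cB|/(n-n_1)$. Its increments are orthogonal, so $\sum_{h<H}\EE(\mu_{h+1}-\mu_h)^2\le1$. For the random window, this gives
\[
\EE\bar\delta\le\frac{|\cB|}{n-n_1},\qquad\EE\sum_{k=0}^d(\delta_k-\bar\delta)^2\le\frac{d+1}{H}.
\]
We have $\max_k\delta_k\le\bar\delta+\big(\sum_k(\delta_k-\bar\delta)^2\big)^{1/2}$. By the inequalities of Markov and Jensen,
\[
\PP\Big(\max_k\delta_k\ge\tfrac12\Big)\le\frac{2|\cB|}{n-n_1}+2\sqrt{\frac{d+1}{H}}\le\frac{2|\cB|}{n}+\frac{2n_1}{n-n_1}+2\sqrt{\frac{d+1}{H}} .
\]
Choose $H$, and then $n_0$, so that each of the last two terms is at most $\varepsilon/2$.

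\textbf{Part 2.} Let $L=\lceil n/(d+1)\rceil$, so that $L-1<n/(d+1)$. If $B<L$, the bound is trivial. Otherwise let $\cB$ be a uniformly random interval of $B$ agents in the cyclic order on $[n]$. By Theorem~\ref{thm:lower}, each strategyproof mechanism fails to tolerate some interval of at most $L$ agents. The set $\cB$ contains that interval with probability at least
\[
\frac{B-L+1}{n}\ge\frac Bn-\frac1{d+1},
\]
and in that case $\cB$ is not tolerated. Averaging over the mechanism, and then fixing the worst $\cB$, proves the claim.
\end{proof}

\end{document}
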